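# Certifying Position Bias via Near Ties in Deterministic Recommender Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair ranking and unbiased learning to rank both need the position bias, which is usually measured by perturbing live rankings. We show that it can be measured, with guaranteed error bars, from the scores and clicks of one deterministic ranker. We assume position-based clicks and candidates that are i.i.d. given the query. The query may be unobserved and may affect scores and relevance arbitrarily. An inequality between three observable moments bounds the confounding and yields a confidence interval that is valid at every sample size, with no continuity or smoothness assumption. The interval adapts to whatever smoothness is present, and its length approaches the root-$n$ rate of a randomized experiment as smoothness grows. We determine the optimal length for such intervals, up to logarithmic factors, and show that ours attains it. As an application, we certify the position bias correction used in post-processing for equality of opportunity.

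## 1 Introduction

Items near the top of a list receive more clicks because they are better and because they are seen more often. Methods that learn relevance or enforce fairness from clicks have to separate these two causes. Randomly swapping items does so, but it degrades the product and cannot be applied to past traffic.

Nandy et al. [14] meet this problem when post-processing scores for equality of opportunity. They estimate the position bias from ordinary logs by reweighting the scores at each position to resemble those at the position above. Their argument needs relevance to be independent of position given the score. This can fail when viewers differ: the same score may rank first for one viewer and last for another, so position carries information about the viewer.

We allow arbitrary hidden differences between queries. Our starting point is to compare adjacent items whose scores nearly tie. The usual obstacle is that the data do not reveal how near is near enough. In a ranking, however, the two items are draws from the same hidden population. Any fine-scale structure that confounds the comparison must therefore leave a trace in the score gaps and in the joint clicks. This leads to three results.

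1. The confounding is bounded by observable quantities (Theorem 2.1). The position bias is identified under a condition on the logged score gaps, with no assumption on how relevance depends on the score (Corollary 2.2).
2. One confidence interval is valid over the whole model (Theorem 3.1) and shrinks at a rate set by the unknown smoothness (Theorem 3.3).
3. No valid interval improves on these rates by more than logarithmic factors (Theorem 3.4). When scores and relevance are equally smooth, neither does an estimator that is told the smoothness.

Section 2 gives the model and the inequality, Section 3 the interval and its optimality, and Section 4 the application to fairness. Section 5 discusses limitations. All proofs are in the Appendix. We first review earlier work.

### 1.1 Related Work

Position bias has been estimated by randomization [9], by fitting a relevance model [17], and by comparing the logs of several rankers [1]. Chen et al. [4] characterize its identifiability through items that appear at several positions. Hager et al. [7] extend this to overlapping features, provided relevance is a continuous function of the logged features. We need no repeated items and no relevance model.

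Comparing near ties is a regression discontinuity design. Narayanan and Kalyanam [15] used it for position effects in advertising, and Lee [11] showed that smooth noise in the score implies the continuity that the design needs. Under continuity alone, no valid test has power above its size [10]. Valid intervals usually require a smoothness bound, and they cannot become substantially shorter when the truth is smoother than assumed [2, 12]. Eckles et al. [6] replace the bound by a known noise distribution. We require neither.

Several of our tools are classical. The bound on a cross-spectrum by two spectra is the coherence inequality of time series analysis. Intersecting intervals over scales is familiar from shape-constrained inference [5], and estimating a quadratic functional to control bias is familiar from adaptive confidence balls [16]. One of our lower bounds uses the moment formula behind log-Gaussian Cox processes. To our knowledge, the observable inequality for rankings, the resulting intervals and their optimal rates are new.

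## 2 Position Bias in Deterministic Rankings

We observe $n\ge2$ i.i.d. queries. Each has a hidden state $Q$ and $J\ge2$ candidates. Candidate $i$ has a score $s_i\in[0,1]$, a relevance $R_i\in\{0,1\}$ and a group characteristic $C_i$. Candidates are shown in decreasing order of score, with ties broken in any way. The subscript $(j)$ refers to the candidate at position $j$. The log records $s_{(j)}$, $C_{(j)}$ and the click $Y_j$ at each position.

**Assumption 1.**

1. *Sampling:* Given $Q$, the candidates are i.i.d.
2. *Position-based clicks:* $Y_j=O_jR_{(j)}$, where the examination vector $O\in\{0,1\}^J$ is independent of $Q$, the candidates and their order. It satisfies $\mathbb E O_j=w_j>0$, $w_1=1$ and $\mathbb E[O_{j-1}O_j]\ge w_{j-1}w_j$.

The law of $Q$ and the law of a candidate given $Q$ are unrestricted. The first part also covers the top $J$ of a larger conditionally i.i.d. pool with atomless scores, by adding the best rejected score to $Q$. The second part covers independent examinations as well as viewers who scroll to a random depth.

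As in [14], we work with the ratios $\eta_j=w_j/w_{j-1}$, which determine $w$.

**Why reweighting by score is not enough:** Take $J=2$, $w_2=1$ and two equally likely query types. The first has score density $2s$ and only relevant candidates. The second has density $2(1-s)$ and only irrelevant ones. Given a score $s$, the odds of a click are $s^2/((1-s)(2-s))$ at position 1 and $s(1+s)/(1-s)^2$ at position 2. The latter is larger for every $s\in(0,1)$. So the population ratio in [14, Section 4.3] exceeds one, although $\eta_2=1$.

### 2.1 An Observable Bound on Confounding:

Fix $j\in\{2,\dots,J\}$ and write $\eta=\eta_j$, $Y=Y_{j-1}$ and $Y'=Y_j$. We measure the two scores relative to their neighbors $a=s_{(j+1)}$ and $b=s_{(j-2)}$, with the conventions $s_{(0)}=1$ and $s_{(J+1)}=0$. Fix an infinitely differentiable $t:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$, and put

$$x=\frac{s_{(j-1)}-a}{b-a},\qquad x'=\frac{s_{(j)}-a}{b-a},\qquad D=x-x',\qquad W=t(x)t(x').$$

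If $a=b$, put $D=W=0$. The gap $D$ and the weight $W$ depend only on logged scores.

**Theorem 2.1.** *Under Assumption 1, for every $\xi\in\mathbb R$,*

$$\big(\mathbb E[W(\eta Y-Y')\sin\xi D]\big)^2\;\le\;4\eta\;\mathbb E[W\cos\xi D]\;\mathbb E[WYY'\cos\xi D],\tag{1}$$

*and both expectations on the right are nonnegative.*

The left side measures confounding at gaps of order $1/\xi$. The two factors on the right measure how rough the hidden score distribution and the hidden relevance are at that scale. Apart from $\eta$, everything in (1) is determined by the law of the log. The same calculation gives identification.

**Corollary 2.2.** *Suppose Assumption 1 holds, $\mathbb E[WY]>0$, and $\liminf_{h\downarrow0}h^{-1}\mathbb E[W1_{\{D\le h\}}]<\infty$. Then*

$$\eta=\lim_{h\downarrow0}\frac{\mathbb E[WY'1_{\{D\le h\}}]}{\mathbb E[WY1_{\{D\le h\}}]}.$$

The gap condition holds, for example, when $D$ has a bounded density. Relevance may be any measurable function of the score and the query.

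### 2.2 Extension to General Position Effects:

A version of the bound holds without the second part of Assumption 1. Suppose candidate $i$ carries a potential response $Y_i(m)\in[0,1]$ for each position $m$, and the log records the one for its actual position. This allows trust bias, and position effects that vary by viewer and item. Let $\tau$ be the average of the causal effect $Y_i(j-1)-Y_i(j)$ over the two candidates at positions $j-1$ and $j$.

**Theorem 2.3.** *Suppose the candidates, including their potential responses, are i.i.d. given $Q$. For $h>0$ put $X=D/h$ and $\omega=WXe^{-X^2/2}$, and suppose $\mathbb E\omega>0$. Then*

$$\left|\frac{\mathbb E[\omega(Y-Y')]}{\mathbb E\omega}-\frac{\mathbb E[\omega\tau]}{\mathbb E\omega}\right|\le\frac{\sqrt{\mathbb E[W(1-X^2)e^{-X^2/2}]\;\mathbb E[We^{-X^2/2}]}}{\mathbb E\omega}.$$

*Under the gap condition of Corollary 2.2, the right side tends to zero as $h\downarrow0$.*

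The left side compares the logged click difference with what a swap experiment on the same pairs would measure. The right side uses the scores alone.

## 3 Confidence Intervals for Position Bias

### 3.1 Algorithm:

We average (1) over dyadic frequency bands and keep the values of $\eta$ that no band rejects. Fix an infinitely differentiable probability density $p$ supported in $[1,2]$, and define

$$K(z)=\int p(\xi)\cos(\xi z)\,d\xi,\qquad S(z)=\int p(\xi)\sin(\xi z)\,d\xi.$$

> **Algorithm 1: Position Bias Interval**
>
> **Input:** $(D,W,Y,Y')$ for each of the $n$ queries, and a level $\delta\in(0,1)$.
>
> 1. For $1\le k\le\log_2n$, write $K_k=K(2^kD)$ and $S_k=S(2^kD)$, and compute the sample means
> $$\hat U_k=\overline{WYS_k},\quad \hat U'_k=\overline{WY'S_k},\quad \hat A_k=\overline{WK_k},\quad \hat B_k=\overline{WYY'K_k},\quad \hat V_k=\overline{W^2(K_k^2+S_k^2)}.$$
> 2. Set $\ell_k=\log(16k(k+1)/\delta)$ and $e_k=\sqrt{2\hat V_k\ell_k/(n-1)}+5\ell_k/(n-1)$.
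> 3. Accept $\rho>0$ if, for every $k$,
> $$|\rho\hat U_k-\hat U'_k|\le(1+\rho)e_k+2\sqrt{\rho\,(\hat A_k+e_k)_+(\hat B_k+e_k)_+}.\tag{2}$$
>
> **Output:** the smallest interval $I$ containing all accepted values.

**Theorem 3.1.** *For every $n\ge2$ and every model satisfying Assumption 1, $\mathbb P(\eta\in I)\ge1-\delta$.*

**Time complexity:** The algorithm makes one pass through the log and keeps $O(\log n)$ running sums. Each condition (2) is a pair of quadratic inequalities in $\sqrt\rho$. The cost per position is $O(n\log n)$ arithmetic operations and kernel evaluations.

### 3.2 Length of the Interval:

Smoothness enters only when we ask how short $I$ is. Let $H^\beta$ be the $L^2$ Sobolev space of order $\beta$ on $[0,1]$, with $H^0=L^2$.

**Definition 3.2.** For $0\le\alpha\le\beta$, the class $\mathcal P(\alpha,\beta,L)$ consists of the models satisfying Assumption 1 in which the score has a conditional density $f_Q$ and, with $g_Q(s)=f_Q(s)\,\mathbb P(R_i=1\mid s_i=s,Q)$,

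$$\mathbb E\|f_Q\|_{H^\beta}^2\le L,\qquad \mathbb E\|g_Q\|_{H^\alpha}^2\le L,\qquad \mathbb E[WYY']\ge1/L.$$

When $\alpha=0$, the second condition follows from the first, so relevance need not be regular at all. Define

$$\kappa=\max\left\{\frac{\alpha+\beta}{4\beta+1},\ \frac{2\alpha}{4\alpha+1}\right\},\qquad\gamma=\alpha+\beta.$$

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $J,\alpha,\beta,L,\delta,t$ and $p$.

**Theorem 3.3.** *Uniformly over $\mathcal P(\alpha,\beta,L)$, each of the following holds with probability at least $1-\delta-o(1)$.*

1. *If $\beta>0$, then $|I|\lesssim(\log\log n/n)^{\kappa}$.*
2. *If $\alpha=\beta=0$, then $|I|\lesssim1/\log n$.*
3. *If $\beta>0$ and $2^k\asymp(n/\log\log n)^{1/(2\gamma+1)}$, then $|\hat U'_k/\hat U_k-\eta|\lesssim(\log\log n/n)^{\gamma/(2\gamma+1)}$.*

Algorithm 1 does not use $\alpha$, $\beta$ or $L$. The exponent $\kappa$ equals $2/5$ for $\alpha=\beta=1$ and $4/9$ for $\alpha=\beta=2$, and it tends to $1/2$ as both grow. With smooth scores and arbitrary relevance, it equals $\beta/(4\beta+1)$. The third part is a benchmark in which the smoothness is known.

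### 3.3 Optimality:

**Theorem 3.4.** *Fix $2\le j\le J$, $\delta<1/2$ and $0\le\alpha\le\beta$, and let $L$ be a sufficiently large constant. Let $I^*$ be any interval computed from the log that has the coverage property of Theorem 3.1.*

1. *If $\beta>0$, then for each $n$ some model in $\mathcal P(\alpha,\beta,L)$ has $|I^*|\gtrsim n^{-\kappa}/\log^3n$ with probability at least $1-2\delta-o(1)$.*
2. *If $\alpha=\beta=0$, the same holds with $|I^*|\gtrsim1/\log n$.*
3. *If $\beta>0$, every estimator of $\eta$ has error $\gtrsim n^{-\gamma/(2\gamma+1)}/\log^3n$ with probability at least $1/2-o(1)$ under some model in $\mathcal P(\alpha,\beta,L)$.*

Thus $\kappa$ is the exact exponent for intervals whose validity rests on Assumption 1 alone, and $\gamma/(2\gamma+1)$ is the exact exponent when smoothness is known. The two agree when $\alpha=\beta$. In that case, dropping every smoothness assumption from the guarantee costs at most a logarithmic factor.

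## 4 Application to Equality of Opportunity

Equality of opportunity [8], in the form used for scores in [14], asks that relevant candidates have the same score distribution in every group. The re-ranker of [14] replaces a score $s$ in group $c$ by $\hat F_c(s)$. Here $\hat F_c$ is the empirical distribution function of the clicked scores in that group, with weight $1/\hat w_j$ on a click at position $j$.

Run Algorithm 1 at each position to obtain $I_2,\dots,I_J$. Choose any $\hat\eta_j\in I_j$ and set

$$\hat w_j=\prod_{i=2}^j\hat\eta_i,\qquad\Delta=\sum_{j=2}^J\log\frac{\sup I_j}{\inf I_j}.$$

If some interval is empty, choose its $\hat\eta_j>0$ arbitrarily and set $\Delta=\infty$.

**Corollary 4.1.** *Suppose Assumption 1 holds and there are finitely many groups. Suppose each group contains relevant candidates with positive probability, and their scores have a continuous distribution function. With probability at least $1-(J-1)\delta$ over the log, a fresh candidate satisfies*

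$$\max_{c,c'}\sup_z\big|\mathbb P(\hat F_C(s)\le z\mid C=c,R=1)-\mathbb P(\hat F_C(s)\le z\mid C=c',R=1)\big|\le\frac\Delta2+\epsilon_n,$$

*where $\epsilon_n=O_{\mathbb P}(n^{-1/2})$ is a sampling error that does not depend on $\hat w$.*

The certificate $\Delta$ is computed from the log. It shrinks at the rate of Theorem 3.3 when Definition 3.2 holds at every position.

## 5 Discussion

When candidates are sampled independently given the query, the log of a deterministic ranker bounds its own confounding. The position bias can then be reported with a finite-sample guarantee, without an experiment or a model of relevance.

The sampling assumption is substantive. Exchangeability alone would be vacuous, since any slate becomes exchangeable after random relabeling. Diversity rules that make candidates repel each other can violate the assumption, and a negative expectation on the right side of (1) refutes the model. Theorem 2.3 relaxes the click model but still excludes interference between items, as in cascade models.

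Our results are theoretical, and the rates are for fixed $J$. We have not optimized constants or evaluated the intervals on production data. They will be wide when near ties or clicks are scarce.

## 6 Appendix

### 6.1 Spectra of an Adjacent Pair

Write $R=R_{(j-1)}$, $R'=R_{(j)}$ and $N=\binom J2$. Let $\mathcal G$ be the $\sigma$-field generated by $Q$ and candidates $3,\dots,J$. Let $b^*$ and $a^*$ be the $(j-2)$th and $(j-1)$th largest scores among those candidates, where the $0$th is $1$ and the $(J-1)$th is $0$. For $i=1,2$ put $x_i=(s_i-a^*)/(b^*-a^*)$ and $t_i=t(x_i)$, taking $x_i=0$ if $a^*=b^*$.

If $t_1t_2>0$, both scores lie strictly between $a^*$ and $b^*$, so candidates 1 and 2 fill positions $j-1$ and $j$. Conversely, if they fill those positions, then $(a,b)=(a^*,b^*)$ and $W=t_1t_2$. Summing over the $N$ unordered pairs gives, for every bounded function $\Psi$ symmetric in its two arguments,

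$$\mathbb E\big[W\,\Psi((x,R),(x',R'))\big]=N\,\mathbb E\big[t_1t_2\,\Psi((x_1,R_1),(x_2,R_2))\big].\tag{3}$$

Define $F(\xi)=\mathbb E[t_1e^{\mathrm i\xi x_1}\mid\mathcal G]$, $G(\xi)=\mathbb E[t_1R_1e^{\mathrm i\xi x_1}\mid\mathcal G]$ and

$$A=N\,\mathbb E|F|^2,\qquad B=N\,\mathbb E|G|^2,\qquad\Gamma=N\,\mathbb E[G\bar F].$$

By the Cauchy–Schwarz inequality, $|\Gamma|^2\le AB$. The pairs $(x_1,R_1)$ and $(x_2,R_2)$ are i.i.d. given $\mathcal G$, so (3) gives

$$\mathbb E[W\cos\xi D]=A(\xi),\qquad\mathbb E[WRR'\cos\xi D]=B(\xi),\qquad\mathbb E[W(Re^{\mathrm i\xi D}+R'e^{-\mathrm i\xi D})]=2\Gamma(\xi).\tag{4}$$

These facts hold for any bounded real marks $R_i$.

For binary marks, define a finite measure $\mu$ by $\int\phi\,d\mu=\mathbb E[W(R\phi(D)+R'\phi(-D))]$. Its characteristic function is $2\Gamma$. Write $\hat\phi(\xi)=\int\phi(z)e^{-\mathrm i\xi z}dz$. If $\phi$ is continuous and both $\phi$ and $\hat\phi$ are integrable, Fourier inversion gives

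$$\lambda\int\phi(\lambda z)\,\mu(dz)=\frac1\pi\int\hat\phi(\xi/\lambda)\,\Gamma(\xi)\,d\xi\qquad(\lambda>0).\tag{5}$$

Let $\Lambda(z)=(1-|z|)_+$, so that $\hat\Lambda(\xi)=\sin^2(\xi/2)/(\xi/2)^2$. For every positive integer $\lambda$,

$$\lambda\int\Lambda(\lambda z)\,\mu(dz)\ge2\lambda\,\mathbb E[WRR'\Lambda(\lambda D)]\ge B(0)/2.\tag{6}$$

The first inequality is $R+R'\ge2RR'$. For the second, divide $[0,1]$ into $2\lambda$ equal cells, and let $G_m$ be the conditional expectation of $t_1R_11_{\{x_1\in\text{cell }m\}}$ given $\mathcal G$. Two points in one cell have $\Lambda(\lambda(x_1-x_2))\ge1/2$. So by (3) the middle term of (6) is at least $\lambda N\,\mathbb E\sum_mG_m^2$, and $\sum_mG_m^2\ge G(0)^2/(2\lambda)$.

### 6.2 Proofs

**Proof of Theorem 2.1.** Independence of the examinations and (4) give

$$\mathbb E[W(\eta Y-Y')\sin\xi D]=w_j\,\mathbb E[W(R-R')\sin\xi D]=2w_j\operatorname{Im}\Gamma(\xi),$$

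$$\mathbb E[WYY'\cos\xi D]=\mathbb E[O_{j-1}O_j]\,B(\xi)\ge w_{j-1}w_jB(\xi)\ge0.$$

The result follows from $A\ge0$, $|\Gamma|^2\le AB$ and $w_j^2=\eta\,w_{j-1}w_j$. ∎

**Proof of Corollary 2.2.** By (4) and Fourier inversion,

$$\frac1{2\pi}\int\hat\Lambda(h\xi)A(\xi)\,d\xi=\frac1h\mathbb E[W\Lambda(D/h)]\le\frac1h\mathbb E[W1_{\{D\le h\}}].$$

The same upper bound holds with $B$ in place of $A$. By Fatou's lemma $A$ and $B$ are integrable, and hence so is $\Gamma$. Therefore $\mu$ has a continuous density $\psi$, and

$$h^{-1}\mathbb E[WY1_{\{D\le h\}}]\to w_{j-1}\psi(0),\qquad h^{-1}\mathbb E[WY'1_{\{D\le h\}}]\to w_j\psi(0).$$

Letting $\lambda\to\infty$ in (6) gives $\psi(0)\ge B(0)/2$. Finally $B(0)>0$, because $A(0)B(0)\ge\Gamma(0)^2$ and $2\Gamma(0)\ge\mathbb E[WY]>0$. ∎

**Proof of Theorem 2.3.** Apply (4) with the marks $R_i=(Y_i(j-1)+Y_i(j)-1)/2\in[-1/2,1/2]$. Then $Y-Y'-\tau=R-R'$. Let $\phi(\xi)=\sqrt{2/\pi}\,e^{-\xi^2/2}$, and take all integrals over $(0,\infty)$. Differentiating $\int\phi(\xi)\cos(\xi z)\,d\xi=e^{-z^2/2}$ gives

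$$\int\xi\phi(\xi)\sin(\xi z)\,d\xi=ze^{-z^2/2},\qquad\int\xi^2\phi(\xi)\cos(\xi z)\,d\xi=(1-z^2)e^{-z^2/2}.$$

Hence

$$|\mathbb E[\omega(R-R')]|=2\left|\int\xi\phi(\xi)\operatorname{Im}\Gamma(\xi/h)\,d\xi\right|\le2\left(\int\xi^2\phi(\xi)A(\xi/h)\,d\xi\int\phi(\xi)B(\xi/h)\,d\xi\right)^{1/2}.$$

The first integral on the right equals $\mathbb E[W(1-X^2)e^{-X^2/2}]$. The second equals $\mathbb E[WRR'e^{-X^2/2}]$, which is at most $\frac14\mathbb E[We^{-X^2/2}]$. This proves the bound.

Under the gap condition $A$ is integrable, as in the previous proof. The $W$-weighted law of $D$ then has a bounded continuous density on $[0,\infty)$, with value $\pi^{-1}\int_{\mathbb R}A>0$ at zero. Since $\int_0^\infty(1-z^2)e^{-z^2/2}dz=0$, the first expectation under the root is $o(h)$. The other two expectations are of exact order $h$. ∎

**Proof of Theorem 3.1.** We use the empirical Bernstein inequality [13, Theorem 4], rescaled to $[-1,1]$. For i.i.d. variables $Z$ in that range with unbiased sample variance $v$, with probability at least $1-\delta'$,

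$$\mathbb EZ-\bar Z\le\sqrt{\frac{2v\log(2/\delta')}{n}}+\frac{14\log(2/\delta')}{3(n-1)}.$$

Apply it with both signs and $\delta'=\delta/(8k(k+1))$ to the summands of $\hat U_k,\hat U'_k,\hat A_k$ and $\hat B_k$. In each case $v\le n\hat V_k/(n-1)$. So on an event $\mathcal E$ of probability at least $1-\delta$, all four means are within $e_k$ of their expectations for every $k$.

Take square roots in (1) at frequency $2^k\xi$, integrate against $p$, and apply the Cauchy–Schwarz inequality:

$$|\eta\,\mathbb E\hat U_k-\mathbb E\hat U'_k|\le2\sqrt{\eta\;\mathbb E\hat A_k\;\mathbb E\hat B_k}.\tag{7}$$

On $\mathcal E$, this implies (2) with $\rho=\eta$. ∎

**Proof of Theorem 3.3.** Write $\lambda=2^k$ and define

$$a_k=\lambda\,\mathbb E\hat A_k,\quad b_k=\lambda\,\mathbb E\hat B_k,\quad\sigma_k=\sqrt{\frac{\lambda\log\log n}{n}},\quad\zeta_k=\int\min\Big\{\frac{|\xi|}\lambda,\frac\lambda{|\xi|}\Big\}|\Gamma(\xi)|\,d\xi.$$

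The argument rests on two claims, which are proved at the end.

**Claim 1:** $\int(1+\xi^2)^\beta A(\xi)\,d\xi\lesssim1$ and $\int(1+\xi^2)^\alpha B(\xi)\,d\xi\lesssim1$.

**Claim 2:** If $\zeta_k$ is below a sufficiently small constant, then $\lambda\,\mathbb E\hat U_k\gtrsim1$.

By (4), $a_k=\int p(\xi/\lambda)A(\xi)\,d\xi$ and $0\le b_k\le\int p(\xi/\lambda)B(\xi)\,d\xi$. Claim 1 and $|\Gamma|^2\le AB$ therefore give

$$a_k\lesssim\lambda^{-2\beta},\qquad b_k\lesssim\lambda^{-2\alpha},\qquad\zeta_k\lesssim\lambda^{-1/2}+\lambda^{-\beta/2},\qquad\sum_{k\ge1}(a_k+b_k+\zeta_k)\lesssim1.\tag{8}$$

For the third bound, split the integral at $|\xi|=\sqrt\lambda$. For the fourth, note that the weights in all three integrals have bounded sums over $k$.

Put $r_k=\sqrt{(a_k+\sigma_k)(b_k+\sigma_k)}$, so that $r_k\ge\sigma_k$. Consider a nonrandom $k=k(n)$ with $r_k\to0$ and $\zeta_k\to0$.

The $W$-weighted law of $D$ has density at most $\pi^{-1}\int A\lesssim1$, and $K^2+S^2$ is integrable. So $\mathbb E\hat V_k\lesssim1/\lambda$. The summands of $\hat V_k$ lie in $[0,1]$, and Chebyshev's inequality gives $\hat V_k\lesssim1/\lambda$ except with probability $O(\lambda/n)=o(1)$. On this event $\lambda e_k\lesssim\sigma_k$.

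If $\mathcal E$ also holds, then by (2) every accepted $\rho$ satisfies

$$\lambda|\rho\,\mathbb E\hat U_k-\mathbb E\hat U'_k|\lesssim(1+\rho)r_k.$$

The value $\eta$ is accepted. Also $\eta\le L$, because $w_{j-1}\ge\mathbb E[WYY']\ge1/L$. Combining the displayed bounds for $\rho$ and $\eta$ with Claim 2 gives

$$|\rho-\eta|\lesssim(2+2L+|\rho-\eta|)\,r_k.$$

Since $r_k\to0$, we conclude that $|I|\lesssim r_k$.

For part 1, take $\lambda\asymp(n/\log\log n)^{1/(4\beta+1)}$. Then $\sigma_k\asymp\lambda^{-2\beta}$, and (8) gives $r_k\lesssim\lambda^{-\alpha-\beta}$. If $\alpha>0$, we may instead take $\lambda\asymp(n/\log\log n)^{1/(4\alpha+1)}$, which gives $r_k\lesssim\lambda^{-2\alpha}$. In both cases $\zeta_k\to0$, and the better choice gives the exponent $\kappa$.

For part 2, the last bound in (8) provides some $k\le\frac12\log_2n$ with $a_k+b_k+\zeta_k\lesssim1/\log n$. For this $k$ we also have $\sigma_k=o(1/\log n)$.

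For part 3, on the same events Claim 2 gives $\lambda\hat U_k\gtrsim1$, and (7) gives

$$\lambda|\hat U'_k-\eta\hat U_k|\lesssim\sqrt{a_kb_k}+\sigma_k\lesssim\lambda^{-\gamma}+\sigma_k.$$

The stated choice of $\lambda$ balances these two terms.

**Proof of Claim 1:** Put $l=b^*-a^*\le1$. Given $\mathcal G$, the function $F(-\xi)$ is the Fourier transform of $z\mapsto t(z)\,l\,f_Q(a^*+lz)$. Extend $f_Q$ to $H^\beta(\mathbb R)$ with comparable norm. The map $f\mapsto l\,f(a^*+l\,\cdot)$ has norm at most one on that space, and multiplication by $t$ is bounded. Hence $\int(1+\xi^2)^\beta|F|^2\lesssim\|f_Q\|^2_{H^\beta}$. Take expectations, and repeat with $G$, $g_Q$ and $\alpha$.

**Proof of Claim 2:** Let $S_+(z)=S(z)1_{\{z>0\}}$, so that $\mathbb E\hat U_k=w_{j-1}\int S_+(\lambda z)\,\mu(dz)$. The function $S$ is a Schwartz function with $S(0)=0$. Thus $\hat S_+$ is Lipschitz, and it is $O(\xi^{-2})$ by two integrations by parts. By the Riemann–Lebesgue lemma,

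$$c_0:=\hat S_+(0)=\lim_{z\to\infty}\int p(\xi)\frac{1-\cos\xi z}{\xi}\,d\xi=\int\frac{p(\xi)}\xi\,d\xi\ge\frac12.$$

It follows that $|\hat S_+(\xi)-c_0\hat\Lambda(\xi)|\lesssim\min\{|\xi|,1/|\xi|\}$. Apply (5) to $S_+-c_0\Lambda$ and use (6):

$$\lambda\,\mathbb E\hat U_k\ge w_{j-1}\big(B(0)/4-O(\zeta_k)\big).$$

Both $w_{j-1}$ and $B(0)=\mathbb E[WRR']$ are at least $\mathbb E[WYY']\ge1/L$. ∎

**Proof of Theorem 3.4.** We construct two models with different $\eta$ and almost the same logs. Examinations are independent and the characteristic is constant throughout.

A *design* is a random pair of functions $0\le\varphi_1\le\varphi_0$ on $[0,1]$ with $0<\mathbb E(\int\varphi_0)^J<\infty$. It defines a model as follows. Let $Q$ be the pair, with its law reweighted in proportion to $(\int\varphi_0)^J$, and put $f_Q=\varphi_0/\int\varphi_0$ and $g_Q=\varphi_1/\int\varphi_0$.

For $s$ in the simplex $\mathcal S=\{1>s_1>\dots>s_J>0\}$ and $\mathcal J\subseteq\{1,\dots,J\}$, put

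$$T(s,\mathcal J)=\mathbb E\Big[\prod_{i\in\mathcal J}\varphi_1(s_i)\prod_{i\notin\mathcal J}\varphi_0(s_i)\Big].$$

The density of the sorted scores, jointly with the event that every position in $\mathcal J$ is clicked, is

$$T(s,\mathcal J)\prod_{i\in\mathcal J}w_i\Big/\int_{\mathcal S}T(s,\emptyset)\,ds.\tag{9}$$

We also use the Fourier partial sums of the sign function:

$$q_M(z)=\frac4\pi\sum_{m\le M,\ m\text{ odd}}\frac{\sin\pi mz}{m},\qquad\Phi_M(s,\mathcal J)=\sum_{i\in\mathcal J,\ i'\notin\mathcal J}q_M(s_i-s_{i'}).$$

The $q_M$ are uniformly bounded, and $\int_{-1}^1(q_M-\operatorname{sign})^2\lesssim1/M$ by Parseval's identity.

Given designs $\varphi,\varphi'$ with moment functions $T,T'$, and a small $\varepsilon>0$, define two models:

- $P$ has design $\varphi$ and $w_i=2^{1-i}$.
- $P'$ has design $(\varphi'_0,\,e^{-\varepsilon(J-1)}\varphi'_1)$ and $w'_i=w_ie^{2\varepsilon(i-1)}$.

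Their ratios are $\eta=1/2$ and $\eta'=e^{2\varepsilon}/2\ge\eta+\varepsilon$.

**Claim 3:** Let the designs, $\varepsilon$ and $M$ depend on $n$, and suppose that

- (i) $T\lesssim1$, $\int_{\mathcal S}T(s,\emptyset)\,ds\gtrsim1$, and the joint density of scores and clicks under $P$ is $\gtrsim1$;
- (ii) for some number $z_n>0$ and every $\mathcal J$, $\|z_nT'-Te^{\varepsilon\Phi_M}\|_{L^2(\mathcal S)}=o(n^{-1/2})$;
- (iii) $\varepsilon\to0$ and $\varepsilon^2/M=o(1/n)$.

Then the total variation distance between the laws of $n$ queries under $P$ and under $P'$ tends to zero.

Given the claim, $I^*$ contains both $\eta$ and $\eta'$ with $P$-probability at least $1-2\delta-o(1)$, and then $|I^*|\ge\varepsilon$. Likewise, any estimator errs by at least $\varepsilon/2$ with probability at least $1/2-o(1)$ under one of the two models. It remains to construct the designs and prove the claim.

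*Part 1.* For $1\le m\le n$, let $(X_{m0},X_{m1})$ and $(\tilde X_{m0},\tilde X_{m1})$ be centered Gaussian pairs with covariance matrix $\Sigma_m$, all pairs being independent. Put

$$Z_0(s)=\sum_m(X_{m0}\cos\pi ms+\tilde X_{m0}\sin\pi ms),\qquad Z_1(s)=\sum_m(X_{m1}\sin\pi ms-\tilde X_{m1}\cos\pi ms).$$

For $u=0,1$, the covariance of $Z_u(s)$ and $Z_u(s')$ is $\sum_m(\Sigma_m)_{uu}\cos\pi m(s-s')$. The covariance of $Z_1(s)$ and $Z_0(s')$ is $\sum_m(\Sigma_m)_{01}\sin\pi m(s-s')$. Let $\mathcal B$ be the event that both functions are bounded by one in absolute value on $\mathbb R$, and set

$$\varphi_0=e^{Z_0}1_{\mathcal B},\qquad\varphi_1=e^{Z_1-3}1_{\mathcal B}.$$

The designs $\varphi$ and $\varphi'$ use this construction with the respective matrices

$$\Sigma_m=\frac1{m\log^3n}\begin{pmatrix}m^{-2\beta}&0\\0&m^{-2\alpha}\end{pmatrix},\qquad\Sigma'_m=\Sigma_m+\begin{pmatrix}v_m&c_m\\c_m&v_m\end{pmatrix},$$

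where $c_m=4\varepsilon/(\pi m)$ for odd $m\le M$ and $c_m=0$ otherwise. Choose

$$v_m=\frac1{\sqrt{mn}\,\log^3n},\qquad M=n,\qquad\varepsilon=\frac{n^{-\kappa}}{2\log^3n}.$$

Condition (iii) holds. To see that $\Sigma'_m$ is a covariance matrix, consider the function

$$\max\{m^{-2\beta},\sqrt{m/n}\}\cdot\max\{m^{-2\alpha},\sqrt{m/n}\}$$

of real $m\in[1,n]$. It decreases up to $n^{1/(4\beta+1)}$, increases after $n^{1/(4\alpha+1)}$, and is monotone in between. Its values at these two points are $n^{-2(\alpha+\beta)/(4\beta+1)}$ and $n^{-4\alpha/(4\alpha+1)}$, so its minimum is $n^{-2\kappa}$. The product of the diagonal entries of $\Sigma'_m$ is therefore at least $4\varepsilon^2/m^2\ge c_m^2$.

In both designs, the pointwise variances are $O(\log^{-2}n)$. By Bernstein's inequality for trigonometric polynomials, $\|dZ_u/ds\|_\infty\le\pi n\|Z_u\|_\infty$. So $\|Z_u\|_\infty$ is at most twice the maximum of $|Z_u|$ over $20n$ equally spaced points of $[0,2)$. A union bound gives $\mathbb P(\mathcal B^c)\lesssim n\exp(-c\log^2n)$ for a constant $c>0$. By the Cauchy–Schwarz inequality, dropping the indicators changes $T$ and $T'$ by $o(1/n)$ uniformly.

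Without the indicators, the Gaussian moment formula gives

$$\frac{T'}{T}=\exp\Big(\frac J2v(0)+\sum v(s_i-s_{i'})+\varepsilon\Phi_M\Big),\qquad v(z)=\sum_mv_m\cos\pi mz.$$

The middle sum runs over pairs $i<i'$ that lie both inside or both outside $\mathcal J$. We have $\|v\|_\infty\lesssim1$ and $\int_{-1}^1v^2=\sum_mv_m^2=o(1/n)$. So (ii) holds with $z_n=e^{-Jv(0)/2}$.

Under $P$ we have $f_Q\in[e^{-2},e^2]$ and $g_Q/f_Q\in[e^{-5},e^{-1}]$, and $\varphi_0\in[e^{-1},e]$ on $\mathcal B$. This gives (i) and $\mathbb E[WYY']\gtrsim1$. It also shows that the reweighting factor is bounded.

For the smoothness conditions, we use the composition estimate $\|e^Z-1\|_{H^\beta}\lesssim\|Z\|_{H^\beta}$ for $\|Z\|_\infty\le1$ [3, Theorem 2.87], which is immediate at order zero. Apply it to $Z_0$ times a smooth cutoff equal to one on $[0,1]$:

$$\mathbb E\|f_Q\|_{H^\beta}^2\lesssim1+\sum_{m\le n}m^{2\beta}(\Sigma_m)_{00}\lesssim1.$$

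The same argument bounds $\mathbb E\|g_Q\|_{H^\alpha}^2$. Thus $P\in\mathcal P(\alpha,\beta,L)$ for large $L$.

*Part 2.* For $\theta$ in the open set $\Theta=\{|\theta_1|<1/2,\ |\theta_3|<\theta_2<1/4\}$, an integer $m$ and a phase $y$, put

$$\chi_0(s)=1+\theta_1\cos(\pi ms+y),\qquad\chi_1(s)=\theta_2+\theta_3\sin(\pi ms+y).$$

Then $0<\chi_1<1/2<\chi_0<3/2$. The product $\Pi=\prod_{i\in\mathcal J}\chi_1(s_i)\prod_{i\notin\mathcal J}\chi_0(s_i)$ is a polynomial in $\theta$ of degree at most $J$.

Evaluations at points of an open set span the dual of this polynomial space. So there are finitely supported positive measures $\nu_\pm$ on $\Theta$, depending only on $J$, such that

$$\int\Xi\,d(\nu_+-\nu_-)=\partial_1\partial_3\Xi(0,1,0)$$

for every polynomial $\Xi$ of degree at most $J$. Taking $\Xi=1$ shows that they have equal mass.

Take $M=n$. Let $\nu$ be the measure on $(m,y)$ that gives mass $8/(\pi m)$ to each odd $m\le M$, with $y$ uniform on $[0,2\pi]$. Its total mass is $O(\log n)$, and

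$$\iint\Pi\,d(\nu_+-\nu_-)\,d\nu=\int\sum_{i\in\mathcal J,\ i'\notin\mathcal J}\sin(\pi ms_i+y)\cos(\pi ms_{i'}+y)\,d\nu=\Phi_M.$$

Choose $\varepsilon\asymp1/\log n$ small enough that the measures $\varepsilon\,\nu_\pm\otimes\nu$ have mass at most one. Draw points $(\theta,m,y)$ from a Poisson process with one of these intensities, and set $\varphi_0=\prod\chi_0$ and $\varphi_1=\frac12\prod\chi_1$, with products over the points. The moment function of this design is

$$2^{-|\mathcal J|}\exp\Big(\varepsilon\iint(\Pi-1)\,d\nu_\pm\,d\nu\Big).$$

Use the minus sign for $\varphi$ and the plus sign for $\varphi'$. Then $T'=Te^{\varepsilon\Phi_M}$ exactly, so (ii) holds. Condition (iii) holds as well.

Since $0\le\Pi\le(3/2)^J$, we have $T\asymp1$. With probability at least $1/e$ there are no points, and then $(\varphi_0,\varphi_1)=(1,1/2)$. This gives (i) and $\mathbb E[WYY']\gtrsim1$. If $N_0$ is the number of points, then $f_Q\le3^{N_0}$, and the reweighting factor is $\lesssim(3/2)^{JN_0}$. Because $N_0$ is Poisson with mean at most one, $\mathbb E\|f_Q\|_{L^2}^2\lesssim1$. Thus $P\in\mathcal P(0,0,L)$ for large $L$.

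*Part 3.* Repeat the construction of Part 1 with

$$v_m=0,\qquad M=\lceil n^{1/(2\gamma+1)}\rceil,\qquad\varepsilon=\frac{M^{-\gamma}}{2\log^3n}.$$

For $m\le M$, the diagonal entries of $\Sigma'_m$ have product $m^{-2-2\gamma}/\log^6n\ge4\varepsilon^2/m^2\ge c_m^2$. Also $\varepsilon^2/M\le1/(n\log^6n)$. So (i)–(iii) hold as before. The two designs now have the same diagonal entries, so the membership argument of Part 1 applies to both $P$ and $P'$.

**Proof of Claim 3:** On $\mathcal S$, replacing $q_M$ by the sign function turns $\Phi_M$ into

$$\Phi_\infty=\sum_{i\in\mathcal J}(J+1-2i),$$

because pairs inside $\mathcal J$ would contribute zero in total. Moreover $\|\Phi_M-\Phi_\infty\|_{L^2(\mathcal S)}^2\lesssim1/M$.

By the definition of $P'$, its numerator in (9) is $T'e^{-\varepsilon\Phi_\infty}\prod_{i\in\mathcal J}w_i$. Multiplying its numerator and denominator by $z_n$ changes nothing. Now

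$$z_nT'e^{-\varepsilon\Phi_\infty}-T=e^{-\varepsilon\Phi_\infty}\big(z_nT'-Te^{\varepsilon\Phi_M}\big)+T\big(e^{\varepsilon(\Phi_M-\Phi_\infty)}-1\big),$$

which has $L^2$ norm $o(n^{-1/2})$ by (i)–(iii). Taking $\mathcal J=\emptyset$ shows that the denominators also differ by $o(n^{-1/2})$. So the functions (9) for $P$ and $P'$ differ by $o(n^{-1/2})$ in $L^2$.

By inclusion–exclusion, the same holds for the density of each exact click pattern. The lower bound in (i) then gives $\chi^2(P'\,\|\,P)=o(1/n)$ for one query. For $n$ queries the divergence is $(1+o(1/n))^n-1\to0$, so the total variation distance tends to zero. ∎

**Proof of Corollary 4.1.** Let $F_c$ be the distribution function of the score of a relevant candidate in group $c$. Let $F_c^\circ$ be the weighted empirical distribution function computed with the true $w$. Assumption 1 gives

$$\sum_jw_j^{-1}\,\mathbb E\big[Y_j1_{\{C_{(j)}=c,\ s_{(j)}\le z\}}\big]=J\,\mathbb P(R=1,\ C=c,\ s\le z).$$

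Applying the Dvoretzky–Kiefer–Wolfowitz inequality at each position yields

$$\epsilon_n:=2\max_c\|F_c^\circ-F_c\|_\infty=O_{\mathbb P}(n^{-1/2}).$$

With probability at least $1-(J-1)\delta$, every $I_j$ contains $\eta_j$. On this event, the ratios $w_j/\hat w_j$ differ across positions by a factor of at most $e^\Delta$. The odds of $\hat F_c(z)$ and of $F_c^\circ(z)$ then differ by at most the same factor. The logistic function is $\frac14$-Lipschitz, so $\|\hat F_c-F_c^\circ\|_\infty\le\Delta/4$.

For a fresh relevant candidate in group $c$, the variable $F_c(s)$ is uniform and $|\hat F_c(s)-F_c(s)|\le\Delta/4+\epsilon_n/2$. The distribution function of $\hat F_c(s)$ is therefore within that distance of the uniform one. Comparing two groups completes the proof. ∎
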